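\documentclass{ifacconf}

\usepackage{amsmath, amssymb}
\usepackage{booktabs}
\usepackage{natbib}

\begin{document}
\begin{frontmatter}

\title{Worst-Case Data-Rate Penalty of Deadbeat Observers over Pseudo-Inverse Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare two known data-rate conditions for quantized output feedback stabilization. One uses a Luenberger observer that is deadbeat in $\eta$ steps, where $\eta$ is the observability index, and the other uses a pseudo-inverse observer. For one output they coincide. For every fixed number of outputs larger than one, we show that the best deadbeat gain requires, in the worst case, $\beta^{\eta+o(\eta)}$ times as many levels per output, where $\beta=1.38135\ldots$ is Boyd's constant for factors of polynomials. First we construct plants that attain this ratio. On these plants, no eventually nonincreasing sequence of quantization ranges tending to zero can improve the exponent without saturation. We next prove the matching upper bound with real gains, uniformly in the state dimension. Finally, we evaluate the gap for plants of low order.
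\end{abstract}

\end{frontmatter}

\section{Introduction}
An encoder that can predict the next measurement only has to describe the prediction error. Since the prediction is formed from quantized data, the number of levels depends on how strongly the predictor amplifies past quantization errors. In this paper, we determine how large this amplification must be when the predictor is a deadbeat Luenberger observer.

The smallest stabilizing data rate for unrestricted encoders was studied by \cite{Wong1999} and \cite{Tatikonda2004}. The zooming encoders of \cite{Brockett2000} and \cite{Liberzon2003} give up some rate in exchange for simplicity. For output feedback, \cite{Sharon2012} centered such an encoder at the prediction of a pseudo-inverse observer, which fits the state to the last $\eta$ measurements by least squares. \cite{Wakaiki2017} used a Luenberger observer instead, and obtained one condition for general gains and another for deadbeat gains. In their examples the pseudo-inverse observer is at least as good as the deadbeat one, and they attribute this to the compression of past outputs into the observer state. With several outputs, however, there are usually many deadbeat gains. It is therefore natural to ask how far their condition can be improved by choosing the best one.

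The freedom in deadbeat gains is well understood algebraically. \cite{VanDooren1984} computed a gain of minimum norm for the Jordan structure given by the controllability indices, and \cite{Funahashi1992} parametrized the gains for the other structures; see \cite{Yang2025} for recent numerical work. Related existence results in Hilbert space are due to \cite{Takahashi1984} and \cite{Gurvits1991}. These studies do not give a sharp comparison between a deadbeat gain and a finite-window solution with the same horizon.

The closest quantitative result belongs to the theory of scalar polynomials. \cite{Boyd1992} proved that if a monic polynomial $g$ divides a monic polynomial $f$ of degree $\nu$, then $\max|g|\le\beta^{\nu}\max|f|$ on the unit circle, where
\begin{equation}\label{eq:beta}
\beta:=\exp\left(\frac1{2\pi}\int_0^{2\pi}\ln\max\{1,|1-e^{i\theta}|\}\,d\theta\right),
\end{equation}
and that $\beta=1.38135\ldots$ cannot be decreased. With several outputs, the factor is a matrix polynomial. It has to be selected from a nonlinear family, and a bound on its determinant does not bound its entries.

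We show that $\beta$ nevertheless governs the multi-output problem. First we build a bank of oscillators for which every deadbeat gain is forced to contain Boyd's extremal factor. The pseudo-inverse observer needs at most $3+\ln\eta$ levels for this plant, whereas the deadbeat condition needs more than $\beta^\eta/4-1$. Under any eventually nonincreasing bound sequence tending to zero, the quantizer actually saturates unless it has $\beta^{\eta-o(\eta)}$ levels.

Second, and this is the main technical result, we convert any finite-window predictor of horizon $\nu\ge\eta$ into a real Luenberger observer that is deadbeat in $\nu$ steps. In the spectral norm the loss is $\beta^{\nu+o(\nu)}$, independently of the numbers of states and outputs. Thus, for a fixed number of outputs larger than one, the worst-case penalty is $(0.466\ldots+o(1))\eta$ bits per output and sample.

The remainder of the paper has five sections. Section~2 recalls the two conditions and states the main theorem. Its lower and upper bounds are proved in Sections~3 and~4. Section~5 gives numerical values, and Section~6 concludes.

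\subsubsection*{Notation and Definitions:}
We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the induced matrix norm. The Euclidean, spectral, and Frobenius norms are $|\cdot|_2$, $\|\cdot\|_2$, and $\|\cdot\|_F$. The letter $c$ denotes a positive absolute constant whose value may change. The integrand in \eqref{eq:beta} has total variation $\ln4$. Comparing the integral with a Riemann sum, we obtain
\begin{equation}\label{eq:riemann}
\frac{\beta^k}4\le\prod_{\lambda^k=w}\max\{1,|1-\lambda|\}\le4\beta^k
\end{equation}
for all $k\ge1$ and all $w\in\mathbb C$ with $|w|=1$.

\subsubsection*{Plant:}
The plant is
\[
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),
\]
with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^p$. It is sampled with period $h$ and driven through a zero-order hold. Set $x_k:=x(kh)$, $y_k:=y(kh)$, $A_d:=e^{Ah}$, and $B_d:=\int_0^he^{As}B\,ds$.

\begin{assum}\label{as:plant}
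The initial state may be any vector with $|x_0|\le E_{st}$, where $E_{st}>0$ is known. The pair $(A_d,B_d)$ is stabilizable, and $(C,A_d)$ is observable with observability index $\eta$.
\end{assum}

\section{Deadbeat and Pseudo-Inverse Observers}

\subsection{Controller and Output Encoding}
The controller in Section~2 of \cite{Wakaiki2017} is
\begin{equation}\label{eq:controller}
\begin{aligned}
\hat x_{k+1}&=A_d\hat x_k+B_du_k+L(q_k-\hat y_k),\\
\hat y_k&=C\hat x_k,\qquad u_k=-K_c\hat x_k,\qquad \hat x_0=0,
\end{aligned}
\end{equation}
where $A_d-B_dK_c$ is Schur stable. The cube $\{y:|y-\hat y_k|\le E_k\}$ is cut into $N^p$ equal cubes, and $q_k$ is the center of one that contains $y_k$. The bounds $E_k>0$ are fixed in advance. We say that the encoder \emph{does not saturate} if $|y_k-\hat y_k|\le E_k$ for all $k$ and all $|x_0|\le E_{st}$.

Put $R:=A_d-LC$. A real matrix $L$ is called a \emph{deadbeat gain} if $R^\eta=0$.

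\subsection{Data-Rate Conditions}
For a deadbeat gain, \cite{Wakaiki2017} obtain exponential convergence when the companion matrix with first row $(\|CR^\ell L\|/N)_{\ell=0}^{\eta-1}$ is Schur stable. This matrix is nonnegative, so the condition is equivalent to
\begin{equation}\label{eq:db}
N>J(L):=\sum_{\ell=0}^{\eta-1}\|CR^\ell L\|.
\end{equation}
Let $\mathcal O_\nu$ be the matrix with block rows $C,CA_d,\dots,CA_d^{\nu-1}$. A \emph{finite-window predictor} of horizon $\nu$ is a real matrix $H$ with
\begin{equation}\label{eq:window}
H\mathcal O_\nu=CA_d^\nu.
\end{equation}
The pseudo-inverse observer uses $H=CA_d^\eta\mathcal O_\eta^\dagger$. Its data-rate condition, as recalled in Section~2.3 of \cite{Wakaiki2017}, can be written as
\begin{equation}\label{eq:pi}
N>J_{\rm pi}:=\|CA_d^\eta\mathcal O_\eta^\dagger\|.
\end{equation}
Let $N_{\rm db}$ be the least integer $N\ge2$ that satisfies \eqref{eq:db} for some deadbeat gain, and let $N_{\rm pi}$ be the least integer $N\ge2$ that satisfies \eqref{eq:pi}. Define $\Gamma(\eta,p)$ as the supremum of $N_{\rm db}/N_{\rm pi}$ over all plants with $p$ outputs that satisfy Assumption~\ref{as:plant} with index $\eta$.

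\begin{thm}\label{thm:main}
We have $\Gamma(\eta,1)=1$. For all $p\ge2$ and $\eta\ge3$,
\begin{equation}\label{eq:main}
\frac{\beta^\eta/4-1}{3+\ln\eta}\le\Gamma(\eta,p)\le p\,\beta^\eta e^{c\sqrt\eta(\ln\eta)^{3/2}}.
\end{equation}
In particular, $\Gamma(\eta,p)^{1/\eta}\to\beta$ as $\eta\to\infty$ for each fixed $p\ge2$.
\end{thm}

\begin{pf}
For a deadbeat gain, the identity
\[
A_d^\eta-R^\eta=\sum_{\ell=0}^{\eta-1}R^\ell LCA_d^{\eta-1-\ell}
\]
shows that $[CR^{\eta-1}L~\cdots~CL]$ solves \eqref{eq:window} with $\nu=\eta$. If $p=1$, then $\mathcal O_\eta$ is invertible, and hence $J(L)=J_{\rm pi}$.

The lower bound in \eqref{eq:main} is given by Theorem~\ref{thm:lower} below. For the upper bound, apply Theorem~\ref{thm:upper} below with $\nu=\eta$ and $H=CA_d^\eta\mathcal O_\eta^\dagger$, and use $\|CR^\ell L\|\le\sqrt p\,\|CR^\ell L\|_2$ and $\|H\|_2\le\sqrt p\,\|H\|$.
\hspace*{\fill} $\blacksquare$
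\end{pf}

\begin{rem}
For $p=1$, the common value is the sum of the moduli of the nonleading coefficients of the characteristic polynomial of $A_d$. This quantity also appears in \cite{Sukhavasi2011}. Table~1 of \cite{Wakaiki2017} lists different levels for the two observers on two single-output plants; under the induced maximum norm these entries must agree.
\end{rem}

\section{Lower Bound}

\subsection{Construction of the Plant}
Fix $p\ge2$ and $\eta\ge3$, and let
\[
\Omega:=\{\lambda:\lambda^\eta=(-1)^{\eta+1}\},\quad
\Omega':=\{\lambda\in\Omega:|1-\lambda|>1\}.
\]
Both sets are closed under conjugation and omit $-1$, and $\emptyset\ne\Omega'\ne\Omega$. Take real skew-symmetric matrices $A_1,\dots,A_p$ with eigenvalues in $i(-\pi/h,\pi/h)$ such that $e^{A_jh}$ has simple spectrum $\Omega$ for $j<p$ and simple spectrum $\Omega'$ for $j=p$. Take real rows $C_j$ that make $(C_j,e^{A_jh})$ observable, and set
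\begin{equation}\label{eq:example}
A:=\operatorname{diag}(A_j),\quad B:=I,\quad C:=\operatorname{diag}(C_j).
\end{equation}
Then $B_d$ is invertible and Assumption~\ref{as:plant} holds with index $\eta$. The polynomial
\[
d(z):=\prod_{\lambda\in\Omega'}(1-\lambda z)
\]
is of the type that is extremal in Boyd's inequality. By \eqref{eq:riemann}, $d(1)\ge\beta^\eta/4$.

\subsection{Comparison of the Two Conditions}
\begin{thm}\label{thm:lower}
For the plant \eqref{eq:example}, $J_{\rm pi}\le2+\ln\eta$, whereas every deadbeat gain satisfies $J(L)\ge d(1)-1\ge\beta^\eta/4-1$.
\end{thm}

\begin{pf}
1) The pseudo-inverse observer treats the $p$ subsystems separately. Since $A_d^\eta=\pm I$, the predictor for each subsystem is, up to sign, the first row of the orthogonal projection onto the range of its $\eta$-step observability matrix. For the first $p-1$ subsystems this projection is the identity. For the last one, the range is spanned by the orthogonal vectors $(\lambda^j)_{j=0}^{\eta-1}$, $\lambda\in\Omega'$. The row therefore has entries $\eta^{-1}\sum_{\lambda\in\Omega'}\lambda^{-j}$. The points of $\Omega'$ are consecutive, so for $0<j<\eta$ the modulus of this entry is at most
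\[
\frac1{\eta\sin(\pi j/\eta)}\le\frac1{2\min\{j,\eta-j\}}.
\]
The entry for $j=0$ is at most one. Summation gives $J_{\rm pi}\le2+\ln\eta$.

2) Let $L$ be a deadbeat gain, not necessarily block diagonal, and define
\[
S(z):=I-zC(I-zR)^{-1}L=I-\sum_{\ell=0}^{\eta-1}CR^\ell Lz^{\ell+1}.
\]
Then
\begin{equation}\label{eq:Sinv}
\begin{aligned}
S(z)^{-1}&=I+zC(I-zA_d)^{-1}L,\\
\det S(z)&=\det(I-zA_d).
\end{aligned}
\end{equation}
Put $a(z):=1+(-z)^\eta$ and $D:=\operatorname{diag}(a,\dots,a,d)$. The $j$th diagonal entry of $D$ is $\det(I-ze^{A_jh})$. By \eqref{eq:Sinv}, $DS^{-1}$ is a polynomial matrix with determinant one. Hence $S=UD$ for a polynomial matrix $U$ with $\det U=1$ and $U(0)=I$.

Since $\deg S\le\eta=\deg a$, the first $p-1$ columns of $U$ are constant, and so equal those of $I$. Then $\det U=1$ forces the last diagonal entry of $U$ to be one. Consequently,
\begin{equation}\label{eq:row}
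\text{the last row of }S(z)\text{ is }[0~\cdots~0~~d(z)].
\end{equation}
Thus $1+J(L)\ge\|S(1)\|\ge d(1)$.
\hspace*{\fill} $\blacksquare$
\end{pf}

\begin{rem}
A longer settling time does not remove the exponential growth. Let $p=2$ and let $\eta$ be even. If $R$ is nilpotent of any index, then \eqref{eq:Sinv} gives $\det S(1)=2d(1)$, and hence $1+\sum_{\ell\ge0}\|CR^\ell L\|\ge\beta^{\eta/2}/\sqrt2$.
\end{rem}

\subsection{Saturation of the Quantizer}
Condition \eqref{eq:db} treats the quantization errors as arbitrary bounded signals, although they are determined by $x_0$. We now show that, for \eqref{eq:example}, the exponent is not an artifact of this estimate.

\begin{thm}\label{thm:sat}
Consider the plant \eqref{eq:example} and the controller \eqref{eq:controller} with any deadbeat gain. Suppose that $\{E_k\}$ is eventually nonincreasing and tends to zero. If the encoder does not saturate, then
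\[
N\ge\beta^\eta e^{-c\sqrt{\eta\ln\eta}}.
\]
\end{thm}

\begin{pf}
Put $e_k:=x_k-\hat x_k$, $v_k:=q_k-\hat y_k$, and $\varepsilon_k:=y_k-q_k$. Then $|v_k|\le E_k$, $|\varepsilon_k|\le E_k/N$, and
\begin{equation}\label{eq:err}
Ce_k=v_k+\varepsilon_k,\quad e_{k+1}=A_de_k-Lv_k=Re_k+L\varepsilon_k.
\end{equation}
In this proof, a prime marks the last coordinate of a vector.

1) We find nearby initial states that are first distinguished at a late time. Avoiding countably many hyperplanes, choose $|\bar x|\le E_{st}$ so that $\bar y_k:=(CA_d^k\bar x)'\ne0$ for all $k$. The last subsystem is observable and $e^{A_ph}$ is orthogonal, so $\bar y_k\not\to0$.

Let $x_0=t\bar x$ with $0<t<1$. By \eqref{eq:row}, the last row of $S^{-1}$ is $[0~\cdots~0~~1/d]$. It follows from \eqref{eq:Sinv} and \eqref{eq:err} that $(Ce_k)'$ equals $t\bar y_k$ plus a fixed linear function of $v_0',\dots,v_{k-1}'$. By induction, for every $k_0$ there is an open interval $\mathcal I$ of values of $t$ on which $v_0',\dots,v_{k_0-1}'$ are constant. Take $k_0$ so that $E_k$ is nonincreasing for $k\ge k_0$.

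If every $v_k'$ were constant on $\mathcal I$, then two distinct points $t_1,t_2\in\mathcal I$ would give $|t_1-t_2||\bar y_k|\le2E_k\to0$, which is impossible. Let $k\ge k_0$ be the first time at which $v_k'$ is not constant on $\mathcal I$. Since $\mathcal I$ is connected, it contains arbitrarily close pairs of points with different values of $v_k'$. These values differ by at least $2E_k/N$.

2) In terms of the power series $v(z)=\sum v_jz^j$ and $\varepsilon(z)=\sum\varepsilon_jz^j$, \eqref{eq:err} reads
\[
v(z)=C(I-zR)^{-1}x_0-S(z)\varepsilon(z).
\]
Subtract the last coordinates of this identity for the two members of a pair, and let their distance tend to zero. Along a subsequence all coefficients converge. By \eqref{eq:row}, the limiting differences satisfy $\delta v(z)=-d(z)\,\delta\varepsilon(z)$. Both series start at the power $z^k$, and their first coefficients have modulus at least $2E_k/N$. Hence
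\[
f(z):=\frac{N}{2E_k}z^{-k}\delta\varepsilon(z)
\]
satisfies $|f(0)|\ge1$. Since $E_j\le E_k$ for $j\ge k$, the coefficients of $f$ are bounded by $1$, and those of $df$ are bounded by $N$.

3) Let $0<\sigma\le1/4$. On the circle $|z|=1-\sigma$ we have $|f|\le1/\sigma$ and $|df|\le N/\sigma$. On the arc $|\arg z|\le\sigma$ of this circle, $|1-z|\le2\sigma$, and therefore $|d(z)|\ge(1-2\sigma)^\eta d(1)$. Subharmonicity of $\ln|f|$ gives
\[
0\le\ln\frac1\sigma+\frac\sigma\pi\ln\frac N{(1-2\sigma)^\eta d(1)}.
\]
Thus $N\ge\sigma^{\pi/\sigma}(1-2\sigma)^\eta\beta^\eta/4$. The choice $\sigma=\frac14\sqrt{(\ln\eta)/\eta}$ proves the claim.
\hspace*{\fill} $\blacksquare$
\end{pf}

\section{Upper Bound}
This section is devoted to the following result. For $p=1$ it is Boyd's inequality up to the subexponential factor.

\begin{thm}\label{thm:upper}
Let $(C,A_d)$ be a real observable pair with index $\eta$, let $\nu\ge\max\{\eta,2\}$, and let a real matrix $H$ satisfy \eqref{eq:window}. Then there is a real $L$ such that $R^\nu=0$ and
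\[
\sum_{\ell=0}^{\nu-1}\|CR^\ell L\|_2\le\beta^\nu e^{c\sqrt\nu(\ln\nu)^{3/2}}(1+\|H\|_2).
\]
The constant $c$ does not depend on $n$, $p$, $\nu$, or the matrices.
\end{thm}

After a normalization, we place the observer poles at $\nu$ points, almost all of which are equally spaced on the unit circle. This has subexponential cost. We then move the poles to the origin. All poles at one point $\zeta$ can be moved together, at a cost $\max\{1,|1-\zeta z|\}$ that does not depend on their multiplicity. The factor $\beta^\nu$ then comes from \eqref{eq:riemann}.

Set $m:=\lceil\sqrt{\nu\ln\nu}\,\rceil$. We call a number, or a linear map, \emph{moderate} if its modulus, or its norm, is at most $\nu^{cm}$.

\subsection{Normalization}
It is convenient to work with the transposed problem. For a pair $(F,G)$, write $F_K:=F+GK$.

\begin{prop}\label{prop:core}
Let $\nu\ge2$, and let real matrices $F$, $G$, $M_0,\dots,M_{\nu-1}$ have spectral norm at most one and satisfy
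\begin{equation}\label{eq:reach}
\sum_{j=0}^{\nu-1}F^jGM_j=I.
\end{equation}
Then there is a real $K$ such that $F_K^\nu=0$ and $\beta^{-\nu}KF_K^jG$ is moderate for every $j\ge0$.
\end{prop}

We first deduce Theorem~\ref{thm:upper} from this proposition.

\begin{pf}
Write $H=[H_{\nu-1}~\cdots~H_0]$ and $D:=-[H_0^\top~\cdots~H_{\nu-1}^\top]$. Define
\[
X_0:=C^\top,\qquad X_{j+1}:=A_d^\top X_j-C^\top H_j^\top.
\]
Then $X_\nu=0$ by \eqref{eq:window}. The matrix $X:=[X_0~\cdots~X_{\nu-1}]$ is $\mathcal O_\nu^\top$ times an invertible block triangular matrix, so it has full row rank. A change of state coordinates affects neither $H$ nor $CR^\ell L$, and we may therefore assume that $XX^\top=I$.

Let $I_0$ be the first block column of the identity matrix of size $p\nu$, and let $\Sigma$ be the block down-shift. Thus $\Sigma^\nu=0$, $\Sigma\Sigma^\top+I_0I_0^\top=I$, and $X\Sigma=A_d^\top X+C^\top D$. With the orthogonal projection $P:=I-X^\top X$, set
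\begin{align*}
F&:=X\Sigma X^\top=A_d^\top+C^\top DX^\top,\\
G&:=[XI_0~~X\Sigma P]=C^\top[I~~DP].
\end{align*}
Then $FF^\top+GG^\top=I$, so $F$ and $G$ are contractions. The matrix $Y:=[I_0~~\Sigma]^\top$ is an isometry, and $X=FX\Sigma^\top+GY$. Iterating this identity $\nu$ times and multiplying by $X^\top$ on the right, we obtain \eqref{eq:reach} with $M_j:=Y(\Sigma^\top)^jX^\top$.

Take $K$ from Proposition~\ref{prop:core}, and define $L$ by
\begin{equation}\label{eq:L}
-L^\top:=DX^\top+[I~~DP]K.
\end{equation}
Then $R^\top=F_K$, so $R^\nu=0$. Let $\kappa:=\max_j\|KF_K^jG\|_2$. Since
\[
F_K^\ell G=F^\ell G+\sum_{j<\ell}F^{\ell-1-j}GKF_K^jG,
\]
we have $\|F_K^\ell G\|_2\le1+\nu\kappa$ for $\ell<\nu$. As $C^\top$ is a block column of $G$ and $\|D\|_2=\|H\|_2$, it follows that
\[
\|CR^\ell L\|_2\le\|H\|_2(1+\nu\kappa)+(1+\|H\|_2)\kappa.
\]
Summing over $\ell$ proves Theorem~\ref{thm:upper}.
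\hspace*{\fill} $\blacksquare$
\end{pf}

\begin{rem}\label{rem:general}
The choice $K=0$ in \eqref{eq:L} is already a good gain, although it need not be deadbeat. Indeed, \eqref{eq:reach} gives
\[
I-F^\nu(F^\nu)^\top=\sum_{j<\nu}F^jG(F^jG)^\top\succeq I/\nu.
\]
Hence $\|CR^\ell L\|\le M\rho^\ell$ with $M=\sqrt{2p}\,\|H\|_2$ and $\rho=(1-1/\nu)^{1/(2\nu)}\le1-1/(2\nu^2)$. For $\nu=\eta\ge2$, the condition $N>M/(1-\rho)$ of \cite{Wakaiki2017} for general gains can therefore be met whenever $N>3p\eta^2J_{\rm pi}$. Compressing the past outputs into $n$ states thus costs only a polynomial factor. The exponential penalty is caused by exact nilpotency.
\end{rem}

It remains to prove Proposition~\ref{prop:core}. Replace $F$ by $(1-1/\nu)F$ and $M_j$ by $(1-1/\nu)^{-j}M_j$. If $K$ works for the new pair, then $K/(1-1/\nu)$ works for the old one, and the bound increases by a factor of at most $4$. From now on we therefore assume \eqref{eq:reach} with
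\begin{equation}\label{eq:scaled}
\|F\|_2\le1-1/\nu,\quad\|G\|_2\le1,\quad\|M_j\|_2\le3.
\end{equation}

\subsection{Candidate Poles and Eigenvectors}
For $|\zeta|\ge1$, put $V_\zeta:=(\zeta I-F)^{-1}G$, so that $\|V_\zeta\|_2\le\nu$. If $KV_\zeta u=u$, then $F_KV_\zeta u=\zeta V_\zeta u$. Our task is to find a well-conditioned basis among such vectors. This is the viewpoint of \cite{Kautsky1985}, and determinant maximization was used for the purpose by \cite{Tits1996}.

Let $\nu':=2\lfloor\nu/2\rfloor$, and let $Z$ be the set of the $\nu$ roots of
\[
g(t):=(t^{\nu'}+1)(t-1)^{\nu-\nu'}.
\]
These roots are at least $2/\nu$ apart, and $|g'|\ge2$ on $Z$. Multiply \eqref{eq:reach} by $g(F)^{-1}$ on the left and $g(F)$ on the right, and expand $t^j/g(t)$ in partial fractions. This gives
\begin{equation}\label{eq:frame}
\sum_{\zeta\in Z}V_\zeta W_\zeta=I,\qquad\|W_\zeta\|_2\le6\nu,
\end{equation}
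where $W_\zeta:=-g'(\zeta)^{-1}\sum_j\zeta^jM_jg(F)$.

We will also use the resolvent identity in the following form. If $\psi(t)=\psi(\infty)+\sum_\xi c_\xi/(\xi-t)$ with all $|\xi|\ge1$, and $\zeta$ is not one of the points $\xi$, then
\begin{equation}\label{eq:res}
\psi(F)V_\zeta=\psi(\zeta)V_\zeta+\sum_\xi\frac{c_\xi}{\zeta-\xi}V_\xi.
\end{equation}

The next lemma is a block version of the classical maximal-volume principle; see, e.g., \cite{Goreinov2001}.

\begin{lem}\label{lem:vol}
Let $T_1,\dots,T_k$ be linear maps from real or complex Euclidean spaces into a space $\mathcal Y$ that is spanned by their ranges. There are subspaces $\mathcal E_j$ of their domains such that every $x\in\mathcal Y$ has a unique expansion $x=\sum_jT_ju_j$ with $u_j\in\mathcal E_j$, and the maps $Q_j:x\mapsto u_j$ satisfy $\|Q_jT_l\|_2\le1$ for all $j,l$.
\end{lem}

\begin{pf}
Among all lists of $\dim\mathcal Y$ vectors of the form $T_ju$ with $|u|_2=1$, take one whose determinant has maximal modulus. It is a basis. Let $\mathcal E_j$ be the span of the vectors $u$ used with $T_j$. By Hadamard's inequality, the list remains maximal if we replace these vectors by any orthonormal basis of $\mathcal E_j$.

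Let $|w|_2=1$ and $e:=Q_jT_lw\ne0$. Choose the orthonormal basis of $\mathcal E_j$ to contain $e/|e|_2$. Replacing $T_je/|e|_2$ by $T_lw$ multiplies the determinant by $|e|_2$. Hence $|e|_2\le1$.
\hspace*{\fill} $\blacksquare$
\end{pf}

A real gain requires conjugate subspaces at conjugate poles, and Lemma~\ref{lem:vol} does not provide this. We will select subspaces in the upper half-plane and reflect them. To keep the two halves independent, we give up the poles near the real axis. Set $\gamma:=30m/\nu$ and
\[
Z_\pm:=\{\zeta\in Z:\pm\operatorname{Im}\zeta>\gamma\},\quad Z_0:=Z\setminus(Z_+\cup Z_-).
\]
The number $s$ of points in $Z_0$ is at most $\min\{\nu,30m+3\}$.

\begin{lem}\label{lem:sep}
There is a function $\phi(t)=\frac12+\sum_{\xi\in Z_0}c_\xi/(\xi-t)$ with moderate coefficients such that $|\phi-1|\le\nu^{-60}$ on $Z_+$ and $|\phi|\le\nu^{-60}$ on $Z_-$.
\end{lem}

\begin{pf}
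If $\gamma\ge1$, then $Z_\pm$ are empty and we take $\phi=1/2$. Let $\gamma<1$ and $a:=\gamma^2$. We approximate the sign function by the standard method of rational interpolation with prescribed poles. For $1\le k\le2m$, set
\[
\theta_k:=(2k-1)\pi/\nu',\qquad b_k:=\sin^2\theta_k.
\]
Since $\nu'\ge2\nu/3$, we have $\theta_k\le\pi\gamma/5$. Hence $\nu^{-2}\le b_k\le a/2$, $\cos\theta_k\ge1/2$, and $|b_k-b_l|\ge\nu^{-2}$ for $k\ne l$.

Let $\prod_{k=1}^m(1-a_kw)$ be the Chebyshev polynomial of the interval $[1,1/a]$, normalized at $w=0$. Then $a<a_k<1$, and the modulus of this polynomial on the interval is at most
\[
2\left(\frac{1-\gamma}{1+\gamma}\right)^m\le2e^{-2m\gamma}\le2\nu^{-60}.
\]
Define
\[
\omega(v):=\frac{(v-a)^m\prod_{k=1}^m(v-a_k)}{\prod_{k=1}^{2m}(v-b_k)}=1+\sum_{k=1}^{2m}\frac{r_k}{v-b_k}.
\]
The separation of the $b_k$ gives $|r_k|\le\nu^{4m}$. For $v\le0$ we have $\omega(v)\ge1$. For $a\le v\le1$ we have
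\[
(1-a/v)^m\le(1-a/(2v))^{2m}\le\prod_k(1-b_k/v),
\]
and so $|\omega(v)|\le2\nu^{-60}$. For real $x$ with $\gamma\le|x|\le1$, put
\[
\sigma(x):=\frac2\pi\int_0^\infty\frac x{x^2+y^2}\left(1-\frac{\omega(x^2)}{\omega(-y^2)}\right)dy.
\]
Then $|\sigma(x)-\operatorname{sgn}x|\le2\nu^{-60}$. Inserting the partial fractions of $\omega$, we find that $\sigma(x)=\sum_k\rho_kx/(x^2-b_k)$, where
\[
\rho_k=-\frac{2r_k}\pi\int_0^\infty\frac{dy}{(y^2+b_k)\,\omega(-y^2)}.
\]
Here $|\rho_k|\le|r_k|/\sqrt{b_k}$ is moderate.

Regard $\sigma$ as this rational function, and set $\phi(t):=(1+\sigma(x(t)))/2$ with $x(t):=(t-1/t)/(2i)$. On the unit circle $x(t)=\operatorname{Im}t$, which gives the required values on $Z_\pm$. Moreover, $\phi(0)=\phi(\infty)=1/2$. The poles of $\phi$ are among the points $\pm e^{\pm i\theta_k}$, which lie in $Z_0$ because $\nu'$ is even. At these points $|x'(t)|=\cos\theta_k\ge1/2$. The poles are therefore simple, with moderate residues.
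\hspace*{\fill} $\blacksquare$
\end{pf}

\subsection{Pole Placement by a Real Gain}
Let $Z':=Z_+\cup Z_-\cup\{2,3,\dots,s+1\}$. This set again has exactly $\nu$ elements.

\begin{lem}\label{lem:place}
Under \eqref{eq:reach} and \eqref{eq:scaled}, there is a real moderate $K$ such that $F_K$ is diagonalizable, has its spectrum in $Z'$, and has moderate spectral projections.
\end{lem}

\begin{pf}
The proof has four steps.

1) \emph{Selection.} Take $\phi$ from Lemma~\ref{lem:sep}, and set
\[
\epsilon:=\frac1{12\nu^2},\qquad\Lambda:=4\nu^3\max\{1,\max_\xi|c_\xi|\}.
\]
Apply Lemma~\ref{lem:vol} over $\mathbb C$ to the maps $V_\zeta$ $(\zeta\in Z_+)$, $\Lambda V_\xi$ $(\xi\in Z_0)$, and $\epsilon I$. For $\zeta\in Z_+$ we obtain $\mathcal E_\zeta$ and $Q_\zeta$ with
\begin{equation}\label{eq:Q}
\|Q_\zeta\|_2\le1/\epsilon,\qquad\|Q_\zeta V_\xi\|_2\le1/\Lambda\quad(\xi\in Z_0).
\end{equation}
Let $\mathcal E_{\bar\zeta}$ be the conjugate of $\mathcal E_\zeta$. On $\mathcal E:=\bigoplus_{\zeta\in Z_+\cup Z_-}\mathcal E_\zeta$, define $|u|_*:=\max_\zeta|u_\zeta|_2$ and $Vu:=\sum_\zeta V_\zeta u_\zeta$.

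2) \emph{Independence.} We claim that
\begin{equation}\label{eq:indep}
|u|_*\le2\epsilon^{-1}\|\phi(F)\|_2\,|Vu|_2\qquad(u\in\mathcal E).
\end{equation}
The factor on the right is moderate. Let $u\ne0$. By conjugation we may assume that $|u|_*=|u_{\zeta_0}|_2$ with $\zeta_0\in Z_+$. By \eqref{eq:res},
\[
\phi(F)Vu=\sum_{\zeta\in Z_+}V_\zeta u_\zeta+w+\sum_{\xi\in Z_0}V_\xi\sum_{\zeta\in Z_+\cup Z_-}\frac{c_\xi u_\zeta}{\zeta-\xi},
\]
where $|w|_2\le\nu^{-58}|u|_*$. Apply $Q_{\zeta_0}$. The first sum becomes $u_{\zeta_0}$. By \eqref{eq:Q}, each of the other two terms becomes a vector of norm at most $|u|_*/4$. This proves \eqref{eq:indep}.

3) \emph{Spanning.} Let $x\in\mathbb C^n$, and write $x=\sum_\zeta V_\zeta W_\zeta x$ by \eqref{eq:frame}. Expand each term with $\zeta\in Z_+$ by the application of Lemma~\ref{lem:vol} in Step~1. For $\zeta\in Z_-$ use the conjugate expansion, noting that $Z_0$ is closed under conjugation. We obtain
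\[
x=Vu+\sum_{\xi\in Z_0}V_\xi u_\xi+x_1,\qquad u\in\mathcal E,
\]
with $|u|_*,|u_\xi|_2\le6\nu^2\Lambda|x|_2$ and $|x_1|_2\le6\nu^2\epsilon|x|_2=|x|_2/2$. Repeating the procedure on the remainder and summing, we obtain such a representation with $x_1=0$ and with the coefficient bound doubled.

Now let
\[
\psi(t):=\prod_{\xi\in Z_0}(t-\xi)\Big/\prod_{l=2}^{s+1}(t-l).
\]
Its residues and its values on $Z$ have modulus at most $(s+2)^s$, and $\|\psi(F)^{-1}\|_2\le(s+2)^s\nu^s$. All of these are moderate. Represent $\psi(F)^{-1}x$ as above and multiply by $\psi(F)$. Since $\psi$ vanishes on $Z_0$, \eqref{eq:res} gives
\begin{equation}\label{eq:span}
x=V\tilde u+\sum_{l=2}^{s+1}V_l\tilde u_l,\qquad\tilde u\in\mathcal E,
\end{equation}
where all coefficients are bounded by a moderate multiple of $|x|_2$.

4) \emph{Completion.} The space $V\mathcal E$ is closed under conjugation, so the orthogonal projection $P$ onto its orthogonal complement is real. By \eqref{eq:span}, the ranges of the real maps $PV_l$, $2\le l\le s+1$, span $P\mathbb R^n$. Apply Lemma~\ref{lem:vol} to them over $\mathbb R$, and complexify the resulting $\mathcal E_l$ and $Q_l$. The vectors
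\[
u_l:=Q_lPx=\sum_jQ_lPV_j\tilde u_j
\]
are bounded by a moderate multiple of $|x|_2$, and $x-\sum_lV_lu_l\in V\mathcal E$. Together with \eqref{eq:indep}, this shows that every $x$ has a unique expansion
\[
x=\sum_{\zeta\in Z'}V_\zeta u_\zeta,\qquad u_\zeta\in\mathcal E_\zeta,
\]
and that the maps $x\mapsto u_\zeta$ are moderate. Define $Kx:=\sum_\zeta u_\zeta$. This map commutes with conjugation and hence is real. Finally, $F_Kx=\sum_\zeta\zeta V_\zeta u_\zeta$, so the spectral projections are the maps $x\mapsto V_\zeta u_\zeta$.
\hspace*{\fill} $\blacksquare$
\end{pf}

\subsection{Moving the Poles to the Origin}
We move the poles successively, as in the Schur method of \cite{Varga1981}. To retain the constant $\beta$, a conjugate pair must be moved by a real factor with no extra loss. The following lemma supplies this factor.

\begin{lem}\label{lem:pair}
Let $\zeta=e^{i\theta}$ be nonreal, and set $\chi(z):=(1-\zeta z)(1-\bar\zeta z)$. For every nonzero complex row $y$ with one or two entries, there is a column $x$ such that
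\begin{equation}\label{eq:U}
U(z):=\left(I+\frac{z\,xy}{1-\zeta z}+\frac{z\,\bar x\bar y}{1-\bar\zeta z}\right)^{-1}
\end{equation}
is a polynomial of degree at most two, $\det U=\chi$, and, for all $z\in\mathbb C$,
\[
\|U(z)\|_2\le\max\{1,|1-\zeta z|\}\max\{1,|1-\bar\zeta z|\}.
\]
\end{lem}

\begin{pf}
If $y$ has one entry, take $U=\chi$ and expand $1/\chi$ in partial fractions. Suppose that $y$ has two entries. For $0\le\tau\le1$, let $\alpha:=\arccos(\sqrt\tau\cos\theta)\in(0,\pi)$, and set
\begin{gather*}
\Theta:=\begin{bmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{bmatrix},\quad
M:=(1-\tau)\begin{bmatrix}1&0\\-\cot\alpha&0\end{bmatrix},\\
U_\tau(z):=I-z\sqrt\tau\,\Theta+(\chi(z)-1)M.
\end{gather*}
We have $\det M=0$, $\operatorname{tr}M=1-\tau$, and $\operatorname{tr}(\Theta^\top M)=0$. Also $\|M\|_F^2\le1-\tau$, because $\sin^2\alpha\ge1-\tau$. Since $\det(I-z\sqrt\tau\,\Theta)=1+\tau(\chi-1)$, it follows that $\det U_\tau=\chi$. With $a:=|1-\zeta z|$ and $b:=|1-\bar\zeta z|$, the same identities give
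\begin{align*}
\|U_\tau(z)\|_F^2&=2(1-\tau)+\tau(a^2+b^2)\\
&\quad+2(1-\tau)\operatorname{Re}(\chi-1)+|\chi-1|^2\|M\|_F^2\\
&\le\tau(a^2+b^2)+(1-\tau)(1+a^2b^2).
\end{align*}
The two singular values of $U_\tau(z)$ have product $ab$. For a fixed product, the larger one increases with the sum of their squares. Hence $\|U_\tau(z)\|_2\le\max\{a,b,1,ab\}$, which is the required bound.

The real rational matrix $U_\tau^{-1}=\operatorname{adj}(U_\tau)/\chi$ is bounded at infinity and equals $I$ at zero. The matrix $U_\tau(\bar\zeta)$ has rank one, because $\bar\zeta$ is a simple zero of $\chi$. Partial fractions therefore give \eqref{eq:U}, with a row $y_\tau$ that spans the left kernel of $U_\tau(\bar\zeta)$.

The number $|y_\tau y_\tau^\top|/|y_\tau|_2^2$ is continuous in $\tau$. It equals $1$ at $\tau=0$, where $y_\tau=[1~~0]$, and it equals $0$ at $\tau=1$, where $y_\tau=[1~~{\pm i}]$. Choose $\tau$ so that it equals $|yy^\top|/|y|_2^2$. Scale both rows to unit length, with $yy^\top=y_\tau y_\tau^\top\ge0$. In each row the real and imaginary parts are then orthogonal, and their lengths are determined by this common value. Thus $y=y_\tau O$ for a real orthogonal matrix $O$, and $U:=O^\top U_\tau O$ has all the stated properties.
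\hspace*{\fill} $\blacksquare$
\end{pf}

Define
\[
\Phi_K(z):=(I-zF_K)^{-1}G,\qquad S_K(z):=I+zK\Phi_K(z).
\]

\begin{lem}\label{lem:move}
Let $(F,G)$ be real and controllable. Let $K$ be real, and suppose that all nonzero eigenvalues of $F_K$ are semisimple. Let $\zeta$ be one of them that is real or has modulus one. Then there is a real $K'$ with the following properties.
\begin{itemize}
\item[(a)] The nonzero eigenvalues of $F_{K'}$ are semisimple, and they are those of $F_K$ other than $\zeta$ and $\bar\zeta$.
\item[(b)] $\Phi_{K'}=\Phi_KU$ and $S_{K'}=S_KU$ for a polynomial matrix $U$ whose degree is at most the cardinality of $\{\zeta,\bar\zeta\}$, and
\[
\|U(z)\|_2\le\prod_{\lambda\in\{\zeta,\bar\zeta\}}\max\{1,|1-\lambda z|\}\quad(z\in\mathbb C).
\]
\end{itemize}
\end{lem}

\begin{pf}
For $K'=K+\Delta$, put $U:=(I-z\Delta\Phi_K)^{-1}$. From $(I-zF_{K'})\Phi_K=GU^{-1}$ we obtain $\Phi_{K'}=\Phi_KU$ and $S_{K'}=S_KU$. Furthermore,
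\begin{equation}\label{eq:det}
\det(I-zF_{K'})=\det(I-zF_K)/\det U(z).
\end{equation}
Let the rows $w_1,\dots,w_k$ be a basis of the left eigenspace of $F_K$ for $\zeta$, and put $y_j:=w_jG$. Then $w_j\Phi_K=y_j/(1-\zeta z)$. By controllability the $y_j$ are independent, and we choose the basis so that they are orthonormal.

If $\zeta$ is real, take the $w_j$ real and set $\Delta:=-\zeta\sum_jy_j^\top w_j$. Then $U=I-\zeta z\Pi$, where $\Pi:=\sum_jy_j^\top y_j$ is an orthogonal projection of rank $k$. This gives (b) and $\det U=(1-\zeta z)^k$.

If $\zeta$ is nonreal, the Takagi factorization of the symmetric matrix $(y_jy_l^\top)$ allows us to arrange in addition that $y_jy_l^\top=0$ for $j\ne l$. The real spaces spanned by $\operatorname{Re}y_j$ and $\operatorname{Im}y_j$ are then mutually orthogonal, and each has dimension one or two. Apply Lemma~\ref{lem:pair} in each of them to obtain $x_j$, and set $\Delta:=-\sum_j(x_jw_j+\bar x_j\bar w_j)$. Then $U$ is an orthogonal direct sum of $k$ factors \eqref{eq:U} and an identity. This gives (b) and $\det U=\chi^k$.

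In both cases, \eqref{eq:det} shows that $\zeta$ and $\bar\zeta$ are replaced by zero, while the other nonzero eigenvalues keep their algebraic multiplicities. Since $\Delta$ annihilates their right eigenvectors, they remain semisimple.
\hspace*{\fill} $\blacksquare$
\end{pf}

We can now prove Proposition~\ref{prop:core}.

\begin{pf}
The pair $(F,G)$ is controllable by \eqref{eq:reach}. Start with $K$ from Lemma~\ref{lem:place}, and apply Lemma~\ref{lem:move} until no nonzero eigenvalue remains. We obtain a real $K'$ for which $F_{K'}$ is nilpotent, $\Phi_{K'}=\Phi_KU$, and $S_{K'}=S_KU$. Here $\deg U\le\nu$ and
\[
\|U(z)\|_2\le\prod_{\zeta\in Z'}\max\{1,|1-\zeta z|\}.
\]
Since $F_K$ is invertible, $\Phi_K(z)\to0$ as $z\to\infty$. The polynomial $\Phi_{K'}(z)=\sum_jz^jF_{K'}^jG$ therefore has degree less than $\nu$. Thus $F_{K'}^\nu G=0$, and controllability gives $F_{K'}^\nu=0$.

Let $|z|=1+1/\nu$. Then $|1-\zeta z|\ge1/\nu$ for all $\zeta\in Z'$, so $S_K(z)$ is moderate by Lemma~\ref{lem:place}. For $|\zeta|=1$,
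\[
\max\{1,|1-\zeta z|\}\le\left(1+\frac1\nu\right)\max\left\{1,\left|1-\frac{\zeta z}{|z|}\right|\right\}.
\]
The points of $Z_\pm$ are roots of $t^{\nu'}=-1$, so \eqref{eq:riemann} yields
\[
\|U(z)\|_2\le4e\beta^\nu(2s+3)^s.
\]
Hence $\beta^{-\nu}S_{K'}(z)$ is moderate on this circle. Cauchy's estimate gives the same bound for its coefficients $\beta^{-\nu}K'F_{K'}^jG$.
\hspace*{\fill} $\blacksquare$
\end{pf}

\section{Numerical Examples}
Consider the plant \eqref{eq:example} with $p=2$ and with $\eta$ divisible by $6$. Then $\Omega'$ has $2\eta/3$ elements and $n=5\eta/3$. The quantities in Theorem~\ref{thm:lower} have the closed forms
\begin{align*}
J_{\rm pi}&=\frac23+\frac1\eta\sum_{j=1}^{\eta-1}\frac{|\sin(2\pi j/3)|}{\sin(\pi j/\eta)},\\
d(1)&=2\prod_{k=1}^{\eta/6}\left(2-2\cos\frac{(2k-1)\pi}\eta\right)^{-1}.
\end{align*}
Table~\ref{table:gap} lists their values. With twenty states, one bit per output is enough for the pseudo-inverse observer, while no deadbeat gain satisfies \eqref{eq:db} with fewer than fifty levels. Each increase of $\eta$ by six multiplies the deadbeat bound by approximately $\beta^6\approx6.95$.

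\begin{table}[hbt]
\caption{Levels per output for the plant \eqref{eq:example} with $p=2$.}
\label{table:gap}
\centering
\begin{tabular}{cccccc}\toprule
$\eta$&$n$&$J_{\rm pi}$&$N_{\rm pi}$&$d(1)-1$&$N_{\rm db}$\\ \midrule
6&10&1.58&2&6.46&$\ge7$\\
12&20&1.83&2&49.10&$\ge50$\\
18&30&1.98&2&342.85&$\ge343$\\
24&40&2.08&3&2373.17&$\ge2374$\\ \bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We determined, on the exponential scale, how far the choice of gain can improve the data-rate condition for deadbeat observers. Relative to the pseudo-inverse observer, there is no penalty for one output. For every fixed larger number of outputs, the worst-case penalty is a factor $\beta^{\eta+o(\eta)}$ in the number of levels per output. By Remark~\ref{rem:general}, the factor becomes polynomial if the observer need not be deadbeat. The upper bound is asymptotic in nature, and we have not determined the subexponential factor in \eqref{eq:main}. It also remains to find the exact exponent when nilpotency of any index is permitted.

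\end{document}
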